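# Generalized Quasi-Variational Inequalities Directly from Brouwer's Theorem

Claude

*Autonomous unpublished manuscript*

Let $X$ be a nonempty compact convex set in a locally convex Hausdorff space $E$, and let $S:X\to 2^X$ be upper semicontinuous with nonempty closed convex values. Shih and Tan solved the generalized quasi-variational inequality for $S$ and a nonempty-valued map $T:X\to 2^{E'}$ in two cases: when $T$ is monotone and weak\* lower semicontinuous along lines, and when $T$ is upper semicontinuous with compact convex values in the strong topology. In each case a set determined by $S$ and $T$ is assumed open. We prove both theorems, under their original hypotheses, directly from Brouwer's theorem. The argument is the usual approximation proof of Kakutani's theorem, with a suitable choice of the points that are averaged. It invokes no minimax theorem, no set-valued fixed point theorem, and no separation theorem in $E$.

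## 1

Let $E$ be a real or complex locally convex Hausdorff space, with continuous dual $E'$ and pairing $\langle w,x\rangle$. We write $2^X$ for the family of subsets of $X$ and $\operatorname{co}$ for convex hull. For $X\subseteq E$, $S:X\to2^X$ and $T:X\to 2^{E'}$, a solution of the *generalized quasi-variational inequality* of Chan and Pang [6] is a pair $\hat y\in S(\hat y)$, $\hat w\in T(\hat y)$ with
$$\operatorname{Re}\langle \hat w,\hat y-x\rangle\le 0\qquad\text{for all }x\in S(\hat y).$$

The main existence results of Shih and Tan [19] are Theorems 1 and 3 below; we keep their numbering. Their proof follows a method of Aubin [1]. Each point $y\notin S(y)$ is separated from $S(y)$ by a functional, and a lemma on support functions shows that the separation persists near $y$. Finitely many of these functionals are then combined with $T$ into auxiliary functions on $X\times X$. After their semicontinuity and concavity have been checked, Ky Fan's minimax inequality, or Yen's extension of it [22], gives a contradiction. For noncompact extensions see [7, 17]. Another approach applies the Fan–Glicksberg theorem to a solution map, as in [8, Theorem 5.1], but there $S$ is also assumed lower semicontinuous.

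In this paper we average points of the sets $S(z)$ instead of functionals. This removes the separation, the support functions, the auxiliary functions and the minimax inequality. Apart from elementary topology, including finite partitions of unity, our proof of Theorem 1 uses only the following result.

**Theorem A** (Brouwer [3]). *Let $K$ be the convex hull of a nonempty finite set in a Hausdorff topological vector space. Every continuous map of $K$ into itself has a fixed point.*

This is the finite-dimensional theorem, since the span of $K$ carries its Euclidean topology. Some tool of this strength is needed, because Theorem 1 with $T\equiv\{0\}$ contains it.

## 2

A set-valued map $\Gamma$ is *upper semicontinuous* if $\{y:\Gamma(y)\subseteq G\}$ is open for every open $G$, and *lower semicontinuous* if $\{y:\Gamma(y)\cap G\ne\emptyset\}$ is open for every open $G$. It is *continuous* if it is both. We put $\Gamma(B):=\bigcup_{y\in B}\Gamma(y)$ and $\Gamma^{-1}(x):=\{y:x\in\Gamma(y)\}$. A map $T:X\to2^{E'}$ is *monotone* if
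$$\operatorname{Re}\langle u,y-x\rangle\le\operatorname{Re}\langle w,y-x\rangle\qquad\text{whenever }u\in T(x),\ w\in T(y).$$

The following hypothesis is common to all four theorems.

**(H)** *$X$ is a nonempty compact convex subset of a locally convex Hausdorff space $E$, and $S:X\to2^X$ is upper semicontinuous with nonempty closed convex values.*

Theorems 1 and 3 both come from one lemma.

**Lemma 1.** *Assume* (H), *and let $P:X\to2^X$ satisfy*

(a) *$P^{-1}(x)$ is open in $X$ for each $x\in X$;*

(b) *$y\notin\operatorname{co}P(y)$ for each $y\in X$;*

(c) *$\Sigma:=\{y\in X:S(y)\cap P(y)\neq\emptyset\}$ is open in $X$.*

*Then some $\hat y\in X$ satisfies $\hat y\in S(\hat y)$ and $S(\hat y)\cap P(\hat y)=\emptyset$.*

*Proof.* For $z\in\Sigma$, choose $s(z)\in S(z)\cap P(z)$ and put $O_z:=P^{-1}(s(z))$. For $z\in X\setminus\Sigma$, choose any $s(z)\in S(z)$ and put $O_z:=X$. In both cases $O_z$ is an open neighborhood of $z$ in $X$.

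*Step 1. For each open neighborhood $V$ of $0$ there is $y_V\in X$ such that, with $B_V:=X\cap(y_V+V)$,*
$$y_V\in\operatorname{co}S(B_V)\qquad\text{and}\qquad B_V\not\subseteq\Sigma.\tag{$*$}$$

Cover $X$ by finitely many sets $O_{z_i}\cap(z_i-V)$, $1\le i\le n$, and take a continuous partition of unity $\beta_1,\dots,\beta_n$ subordinate to this cover. Theorem A, applied on $\operatorname{co}\{s(z_1),\dots,s(z_n)\}\subseteq X$, gives a point
$$y_V=\sum_{i=1}^n\beta_i(y_V)\,s(z_i).$$
Whenever $\beta_i(y_V)>0$, we have $z_i\in B_V$ and $y_V\in O_{z_i}$. Hence $y_V\in\operatorname{co}S(B_V)$. If all these $z_i$ lay in $\Sigma$, the corresponding $s(z_i)$ would all lie in $P(y_V)$, contrary to (b). This proves $(*)$.

*Step 2. Passage to the limit.*

Direct the sets $V$ by reverse inclusion, and let $\hat y$ be a cluster point of the net $(y_V)$ in the compact set $X$. Every neighborhood $N$ of $\hat y$ in $X$ contains some $B_V$. Indeed, take an open neighborhood $U$ of $0$ with $X\cap(\hat y+U+U)\subseteq N$, and then $V\subseteq U$ with $y_V\in\hat y+U$. The open set $\Sigma$ contains no $B_V$, so $\hat y\notin\Sigma$.

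Now let $W$ be a convex open neighborhood of $0$. By upper semicontinuity,
$$N:=\{z\in X\cap(\hat y-W):\ S(z)\subseteq S(\hat y)+W\}$$
is a neighborhood of $\hat y$ in $X$. Choose $V$ with $B_V\subseteq N$. Since $S(\hat y)+W$ is convex, $(*)$ gives $y_V\in S(\hat y)+W$. Also $y_V\in N$, so
$$\hat y\in y_V+W\subseteq S(\hat y)+2W.$$
As $W$ is arbitrary and $S(\hat y)$ is closed, $\hat y\in S(\hat y)$. $\square$

**Theorem 1** (Shih and Tan). *Assume* (H). *Let $T:X\to2^{E'}$ be monotone with nonempty values, and let its restriction to $L\cap X$ be lower semicontinuous into $(E',\sigma(E',E))$ for every line $L\subseteq E$. If*
$$\Sigma_1:=\Big\{y\in X:\ \sup_{x\in S(y)}\ \sup_{u\in T(x)}\operatorname{Re}\langle u,y-x\rangle>0\Big\}$$
*is open in $X$, then some $\hat y\in X$ satisfies*

(i) *$\hat y\in S(\hat y)$;*

(ii) *$\operatorname{Re}\langle w,\hat y-x\rangle\le0$ for all $w\in T(\hat y)$ and all $x\in S(\hat y)$.*

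*Proof.* Put
$$P_1(y):=\{x\in X:\ \operatorname{Re}\langle u,y-x\rangle>0\text{ for some }u\in T(x)\}.$$
The set $P_1^{-1}(x)$ is the intersection of $X$ with a union of open half-spaces, so (a) holds. Given $y$, pick $w\in T(y)$. By monotonicity, $P_1(y)$ lies in the convex set $\{x:\operatorname{Re}\langle w,y-x\rangle>0\}$, which omits $y$, so (b) holds. The set in (c) is $\Sigma_1$. Lemma 1 therefore gives $\hat y\in S(\hat y)$ with $S(\hat y)\cap P_1(\hat y)=\emptyset$.

Suppose that (ii) fails at some $x\in S(\hat y)$. Then the weak\* open set
$$G:=\{u\in E':\operatorname{Re}\langle u,\hat y-x\rangle>0\}$$
meets $T(\hat y)$. By lower semicontinuity along lines, $G$ meets $T(x_t)$ for some $x_t:=\hat y+t(x-\hat y)$ with $0<t\le1$. Since $\hat y-x_t=t(\hat y-x)$, we get $x_t\in P_1(\hat y)$. But $x_t\in S(\hat y)$ by convexity, a contradiction. $\square$

The last paragraph is the familiar argument of Minty [18], which is also used in [19]. The ingredients of Lemma 1 are classical as well. Averaging values of $S$ over fine covers is the standard way to prove Kakutani's theorem [14]; see Cellina [5] and, for a recent account, [12, Lemma 2.1 and Section 4.2]. Averaging over a cover by open sets $P^{-1}(x)$ is due to Browder [4].

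The use of $S\cap P$ on $\Sigma$ and of $S$ elsewhere comes from the theory of abstract economies; see Borglin and Keiding [2]. Lemma 1 is a one-player equilibrium theorem of the kind studied there and in [13, 20, 21], and we claim no novelty for its statement. The closest method known to us is that of Tulcea [21] and Tan and Yuan [20], who enlarge the constraint map, apply an equilibrium theorem to each approximating game, and pass to the limit. Our simplification is to run Kakutani's and Browder's arguments on the same partition of unity. One Brouwer fixed point then gives both halves of $(*)$, and no approximating game or intermediate existence theorem is needed.

Monotonicity served only to verify (b). For $P_1$, condition (b) is precisely *proper quasimonotonicity* of $T$ in the sense of [9]. Theorem 1 therefore remains true, with the same proof, when "monotone" is replaced by this weaker condition.

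The fixed point theorem of [10, 11] was not used above. As in [19], it follows on taking $T\equiv\{0\}$.

**Corollary 1** (Fan and Glicksberg). *Under* (H), *the map $S$ has a fixed point.*

We next recover the conditions of [19] under which openness is automatic. The *strong topology* of $E'$ is that of uniform convergence on bounded subsets of $E$.

**Lemma 2.** *Assume* (H).

(1) *The function $b(w,y,x):=\operatorname{Re}\langle w,y-x\rangle$ is continuous on $E'\times X\times X$ when $E'$ has the strong topology.*

(2) *If $S$ is also lower semicontinuous, and $P:X\to 2^X$ has open graph in $X\times X$, then $\{y\in X:S(y)\cap P(y)\ne\emptyset\}$ is open in $X$.*

*Proof.* (1) The set $X-X$ is compact, hence bounded, and
$$|b(w,y,x)-b(w_0,y_0,x_0)|\le\sup_{d\in X-X}|\langle w-w_0,d\rangle|+|\langle w_0,(y-x)-(y_0-x_0)\rangle|.$$

(2) Let $x_0\in S(y_0)\cap P(y_0)$, and take an open neighborhood $U\times N$ of $(y_0,x_0)$ inside the graph of $P$. Then $\{y\in U:S(y)\cap N\ne\emptyset\}$ is a neighborhood of $y_0$ on which $S(y)$ meets $P(y)$. $\square$

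**Theorem 2** (Shih and Tan). *Assume* (H), *with $S$ continuous. Let $T:X\to2^{E'}$ be monotone, nonempty-valued, and lower semicontinuous for the strong topology of $E'$. Then the conclusions of Theorem 1 hold.*

*Proof.* Weak\* open sets are strongly open, so $T$ has the continuity required in Theorem 1. Let $x_0\in P_1(y_0)$, and choose $u_0\in T(x_0)$ with $b(u_0,y_0,x_0)>0$. By Lemma 2(1), $b>0$ on an open neighborhood $G\times U\times N$ of $(u_0,y_0,x_0)$. Then
$$U\times\{x\in N:T(x)\cap G\ne\emptyset\}$$
is a neighborhood of $(y_0,x_0)$ inside the graph of $P_1$. By Lemma 2(2), $\Sigma_1$ is open, and Theorem 1 applies. $\square$

## 3

We now drop monotonicity and take $T$ upper semicontinuous. Lemma 1 applies again, with a different map $P$.

**Theorem 3** (Shih and Tan). *Assume* (H), *and give $E'$ the strong topology. Let $T:X\to2^{E'}$ be upper semicontinuous with nonempty compact convex values. If*
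$$\Sigma_2:=\Big\{y\in X:\ \sup_{x\in S(y)}\ \inf_{w\in T(y)}\operatorname{Re}\langle w,y-x\rangle>0\Big\}$$
*is open in $X$, then some $\hat y\in X$ satisfies*

(i) *$\hat y\in S(\hat y)$;*

(ii) *there is $\hat w\in T(\hat y)$ such that $\operatorname{Re}\langle\hat w,\hat y-x\rangle\le0$ for all $x\in S(\hat y)$.*

*Proof.* With $b$ as in Lemma 2, put
$$P_2(y):=\{x\in X:\ b(w,y,x)>0\text{ for all }w\in T(y)\}.$$

*Step 1. There is $\hat y\in S(\hat y)$ with $S(\hat y)\cap P_2(\hat y)=\emptyset$.*

Let $x_0\in P_2(y_0)$. Since $b$ is continuous and $T(y_0)$ is compact, $b>0$ on an open set $G\times U\times N$ containing $T(y_0)\times\{y_0\}\times\{x_0\}$. Then
$$\{y\in U:T(y)\subseteq G\}\times N$$
is a neighborhood of $(y_0,x_0)$ inside the graph of $P_2$. This graph is therefore open, which gives (a). Each $P_2(y)$ is convex and omits $y$, which gives (b). The infimum over $T(y)$ is attained, so the set in (c) is $\Sigma_2$. Now apply Lemma 1.

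*Step 2. The point $\hat y$ satisfies* (ii).

Since $T(\hat y)$ is compact, it suffices to show that the closed sets $\{w\in T(\hat y):b(w,\hat y,x)\le0\}$, $x\in S(\hat y)$, have the finite intersection property. Suppose that those given by $x_1,\dots,x_m$ have no common point. Then the compact convex set
$$\big\{\big(b(w,\hat y,x_1),\dots,b(w,\hat y,x_m)\big):w\in T(\hat y)\big\}\subseteq\mathbb R^m$$
misses $(-\infty,0]^m$. Strict separation in $\mathbb R^m$ gives $\lambda\in\mathbb R^m$ with
$$\sum_j\lambda_j\,b(w,\hat y,x_j)>\sup_{a\in(-\infty,0]^m}\lambda\cdot a\qquad\text{for all }w\in T(\hat y).$$
The supremum is finite, so all $\lambda_j\ge0$ and the supremum is $0$. The strict inequality forces $\lambda\neq0$, so we may assume $\sum_j\lambda_j=1$. Then $\sum_j\lambda_jx_j\in S(\hat y)\cap P_2(\hat y)$, contrary to Step 1. $\square$

Step 2 is the standard separation proof of the case of Kneser's minimax theorem [16] that is quoted at this point in [19].

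Since $P_2$ has open graph, the last theorem of [19] needs no further estimate. It was proved there for normed spaces and extended to locally convex spaces by Kim [15].

**Theorem 4** (Shih and Tan; Kim). *Assume* (H), *with $S$ continuous, and give $E'$ the strong topology. Let $T:X\to2^{E'}$ be upper semicontinuous with nonempty compact convex values. Then the conclusions of Theorem 3 hold.*

*Proof.* The proof that $P_2$ has open graph did not use the hypothesis on $\Sigma_2$. Hence $\Sigma_2$ is open by Lemma 2(2), and Theorem 3 applies. $\square$

Taking $S\equiv X$ in Theorems 2 and 4 recovers the two set-valued Hartman–Stampacchia inequalities of [19, Corollaries 2 and 3].
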